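# Inner Product Tests Are Not Universal for Sketching and Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether inner product tests, which support approximate nearest neighbor search in the Hamming cube, suffice for every norm on a finite vector space that has short sketches. They do not. Fix a finite field $\mathbb F$ and constants $D,r,\epsilon$. For infinitely many $d$ we construct a norm on $\mathbb F^d$ whose distances are computed exactly from randomized sketches of $\operatorname{poly}\log d$ bits. With $r$ rounds of inner product tests, approximating a distance or a nearest neighbor within a factor of $D$ requires $d^{(1-\epsilon)/r}$ tests.

We also construct a total Boolean function $f$ such that $f(x-y)$ is computed from sketches of $O(\log d)$ bits, whereas linear sketches need $d^{1/2-\epsilon}$ tests. This refutes a conjecture of Kannan, Mossel, Sanyal and Yaroslavtsev, with an exponential gap, which is the largest possible. When the vector is split among three parties instead of two, the gap is at most polynomial.

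# 1 Introduction

**Motivation.** Kushilevitz, Ostrovsky and Rabani [11] pose the approximate nearest neighbor problem for an arbitrary norm on a finite or infinite vector space. Their solution for the Hamming cube replaces the query by a few inner products with random vectors, modulo 2, and looks up the result in a table. How far does this method reach?

There is a good reason to expect that it works whenever any method of compressing the vectors does. A distance depends only on the difference of two vectors, and linear maps respect differences. If linearity cost nothing, then finding the best sketch for a norm would be a problem in linear algebra, and lower bounds for linear maps would apply to all sketches.

Kannan, Mossel, Sanyal and Yaroslavtsev [10] conjectured a general form of this principle. For every $f:\mathbb F_2^d\to\{0,1\}$, sending inner products should be an optimal randomized one-way protocol for $f(x+y)$, up to polylogarithmic factors. We show that the principle fails, even for norms, and even if the inner products need only give a rough approximation.

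**The problem.** Let $\mathbb F$ be a fixed finite field of characteristic $p$. A *norm* on $\mathbb F^d$ (or on $\mathbb Z^d$) is a function $\|\cdot\|$ such that $\|x-y\|$ is a metric. Our norms, like the Hamming weight, depend only on the support of a vector.

A *sketch* of length $\ell$ is a random map $\sigma$ from vectors to $\ell$-bit strings, together with a decoder that knows $\sigma$. From $\sigma(x)$ and $\sigma(y)$ the decoder answers a question about $x-y$. Every sketch gives a one-way protocol with shared randomness and $\ell$ bits of communication.

A *test* of $z\in\mathbb F^d$ returns an inner product $\langle w,z\rangle\in\mathbb F$. An *$r$-round linear algorithm* is a randomized algorithm that sees $z$ only through $r$ batches of tests. Each batch may depend on earlier answers, and computation is free. When $r=1$ we call it a *linear sketch*.

Unless stated otherwise, an algorithm must succeed with probability at least $2/3$ on each fixed input. To approximate $\|z\|$ within $D$ is to output a number in $[\|z\|,D\|z\|]$. A $D$-approximate nearest neighbor of a query is a database point whose distance from it is at most $D$ times the minimum.

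**Our results.** The following hold over every fixed finite field, for infinitely many $d$.

- For all constants $D,r,\epsilon$ there is a norm that is computed exactly from sketches of $\operatorname{poly}\log d$ bits, although $r$-round linear algorithms need $d^{(1-\epsilon)/r}$ tests to approximate it within $D$. They need as many tests of the query to find a $D$-approximate nearest neighbor in a certain fixed database (Theorem 8). For $r=1$ this is close to the trivial upper bound of $d$ tests.
- For every constant $\epsilon>0$, some total Boolean function has sketches of $O(\log d)$ bits, but its linear sketches need $d^{1/2-\epsilon}$ tests (Theorem 9).
- For another norm, membership in the unit ball has sketches of $O(\log^2 d)$ bits, but linear sketches need $d^{\Omega(1)}$ tests even for approximation factor $d^{\Omega(1)}$ (Theorem 11).
- For a third norm, databases of $n\ge d^{\Omega(\log d)}$ points admit $(1+\epsilon)$-approximate search in the manner of [11], for constant $\epsilon$. The tables have polynomial size and the search time is nearly linear in $d$. A linear sketch of the query would need $d^{\Omega(1)}$ tests (Theorem 12).

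Section 4 extends the one-round bound for approximating the norm to linear sketches of integer vectors. It also shows that, over finite fields, the gap is at most exponential for two parties and at most polynomial for three. Our lower bounds do not cover unlimited adaptivity, or homogeneous norms on $\mathbb R^d$.

**Related work.** Several theorems support the optimality of linear sketches. Montanaro and Osborne [15] proved it for deterministic one-way protocols for total functions of $x+y$. Kannan et al. [10] verified their conjecture for several classes of functions. Li, Nguyen and Woodruff [12] turned streaming algorithms for very long streams into linear sketches. Hosseini, Lovett and Yaroslavtsev [8] did the same for one-way protocols with a number of parties proportional to $d$. For real norms, Andoni, Krauthgamer and Razenshteyn [2] derived linear sketches from arbitrary ones, with an approximation factor that grows with the sketch length.

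Separations were known in other models. Podolskii and Sluch [17] gave one for deterministic protocols and partial functions. Kallaugher and Price [9] separated streaming from linear sketching when the length or the intermediate values of the stream are restricted. To our knowledge the conjecture of [10] was open.

The work closest to our proofs concerns index coding, in which a sender broadcasts to receivers that already know parts of her input [3]. Lubetzky and Stav [13] showed that a code that is linear over one field can be far shorter than every code that is linear over another. They built on Alon [1] and on Frankl and Wilson [6]. Related polynomials appear in [4]. We take the use of two characteristics from these papers, and Lemma 5 is a version for subspaces of the rank inequality used in this literature (see Peeters [16]).

**Our methods.** Two parties can see *where* their vectors differ without using the arithmetic of $\mathbb F$. They hash each coordinate into a field of a different characteristic $q$, and work linearly there. If each coordinate is labeled by a short vector over $\mathbb F_q$, this reveals the span of the labels of the coordinates where they differ. No promise on the inputs is needed, so every total function of this span has a short sketch.

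For the lower bound we hide a few coordinates behind random noise. The labels of the hidden coordinates lie outside the span of the noisy ones, so the sketch detects them. A rank argument in characteristic $p$ shows that tests do not. A Reed–Solomon code turns the hidden coordinates into a large change in norm. Nesting the construction allows us to eliminate rounds one at a time, in the spirit of [14].

**Notation.** We write $[M]=\{1,\dots,M\}$, and logarithms are to base 2. For a set $J$ of coordinates, $\mathbb F^J$ is the space of vectors supported in $J$, and $1_J$ is the indicator vector of $J$. The Hamming distance between strings is $H$. A *cylinder of order $j$* is the set of all strings with prescribed letters in $j$ given positions. The *advantage* of an algorithm on two distributions is the absolute difference of its acceptance probabilities. A correct algorithm has advantage at least $1/3$ on any distribution of yes-inputs against any distribution of no-inputs.

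# 2 A Norm that Tests Cannot Approximate

We begin with the sketch that is used throughout the paper.

**Lemma 1** *Let $q$ be prime, and label the coordinates by vectors $v_1,\dots,v_d\in\mathbb F_q^s$. For $x,y$ in $\mathbb F^d$ (or in $\mathbb Z^d$), put*
$$S(x-y)=\operatorname{span}\{v_i : x_i\ne y_i\}.$$
*There is a sketch consisting of $s\lceil s+\log(1/\delta)\rceil$ elements of $\mathbb F_q$ that determines $S(x-y)$ with probability at least $1-\delta$.*

**Proof :** Let $T=\lceil s+\log(1/\delta)\rceil$. For each $l\in[T]$, each coordinate $i$, and each possible entry $\alpha$, choose $\beta_{l,i}(\alpha)\in\mathbb F_q$ uniformly and independently. The sketch consists of the vectors
$$\sigma_l(x)=\sum_{i=1}^d\beta_{l,i}(x_i)\,v_i,\qquad l\in[T].\tag{1}$$
The coefficient of $v_i$ in $\sigma_l(x)-\sigma_l(y)$ is zero if $x_i=y_i$, and is uniform otherwise. Hence the $T$ differences are independent uniform elements of $S(x-y)$. If they do not span it, they all lie in one of its fewer than $q^s$ hyperplanes. This has probability at most $q^{s-T}\le\delta$. ■

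**The norm.** Fix integers $D,r\ge1$ and a prime $q\ne p$. Let $u$ be a growing integer, and put
$$t=qu,\qquad M=(D+1)rt.$$
Let $m$ be the least power of two with $m\ge Mt$. Let $\Sigma$ be the field with $m$ elements, and let $\Omega=\Sigma^t$.

Choose $M$ disjoint ordered blocks of $t$ distinct elements of $\Sigma$. For a polynomial $g$ over $\Sigma$ of degree less than $t$, let $g^i\in\Omega$ list its values on block $i$. For each $i$, the map $g\mapsto g^i$ is a bijection onto $\Omega$.

The set of coordinates is $I=[M]\times\Omega^r$, so $d=Mm^{tr}$. A *key* is a tuple $B=(g_1,\dots,g_r)$ of such polynomials. It defines a *tile* $G_B$ and a set $Y_B$ of $M$ *marks*:
$$G_B=\{(i,a_1,\dots,a_r): q\nmid H(a_j,g_j^i)\text{ for some }j\},$$
$$Y_B=\{(i,g_1^i,\dots,g_r^i): i\in[M]\}.$$
Note that $Y_B\cap G_B=\emptyset$.

Let $\|z\|$ be the least number of tiles that cover the support of $z$, if $D$ tiles suffice, and let $\|z\|=D+1$ otherwise. This function is symmetric and vanishes only at zero. It is subadditive, because the support of a sum lies in the union of the supports. So it is a norm.

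**Lemma 2** *For all keys $B,B'$ we have $|Y_B\cap G_{B'}|<rt$. Consequently, a vector that is nonzero on at least $Drt$ marks of one key has norm $D+1$.*

**Proof :** Let $B'=(g_1',\dots,g_r')$, and suppose that mark $i$ of $B$ lies in $G_{B'}$. Then for some $j$, the values of $g_j$ and $g_j'$ on block $i$ are at a distance that is neither $0$ nor $t$. Thus $g_j\ne g_j'$, and they agree at a point of block $i$. Distinct polynomials of degree less than $t$ agree at fewer than $t$ points, so each $j$ accounts for fewer than $t$ marks. ■

**Lemma 3** *The coordinates can be labeled by vectors in $\mathbb F_q^s$, with $s\le M(rtm+1)^{Dr(q-1)}$, so that $S(z)$ determines $\|z\|$.*

**Proof :** Write a coordinate as $(i,a)$ with $a\in\Sigma^{rt}$. Its label has one entry for each pair $(i_0,C)$, where $i_0\in[M]$ and $C\subseteq\Sigma^{rt}$ is a cylinder of order at most $Dr(q-1)$. The entry is 1 if $i=i_0$ and $a\in C$, and is 0 otherwise.

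Over $\mathbb F_q$, the indicator of the complement of $G_B$ is
$$\prod_{j=1}^r\left(1-H(a_j,g_j^i)^{q-1}\right).$$
For fixed $i$, each distance here is a sum of indicators of cylinders of order one. A product of cylinder indicators is either zero or the indicator of a cylinder, whose order is at most the sum of the orders.

It follows that, for any collection of at most $D$ tiles (including the empty one), the indicator of the uncovered coordinates is a linear functional of the label. The collection covers the support of $z$ exactly when this functional vanishes on $S(z)$. ■

## 2.1 The Lower Bound

The next two lemmas hold for any alphabet $\Sigma$ of size $m$, with $\Omega=\Sigma^t$ and any $u\le t$. A rational polynomial is *integer-valued* if it maps integers to integers.

**Lemma 4** *Let $\psi$ be integer-valued, of degree at most $u$. For every $b\in\Omega$, the function $a\mapsto\psi(H(a,b))$ is an integer combination of indicators of cylinders of order at most $u$. There are at most $2^tm^u$ such cylinders.*

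**Proof :** By Newton's formula, $\psi(t-j)=\sum_{l\le u}c_l\binom jl$ with integers $c_l$. The number $\binom{t-H(a,b)}{l}$ counts the cylinders of order $l$ that contain both $a$ and $b$. Finally, $\sum_{l\le u}\binom tl m^l\le2^tm^u$. ■

**Lemma 5** *Let $\psi$ be as in Lemma 4, with $\psi(0)\neq0$ in $\mathbb F$. For each $b\in\Omega$, let $U(b)\subseteq\Omega$ contain every $a\ne b$ for which $\psi(H(a,b))\ne0$ in $\mathbb F$. Then, for any subspaces $W_a\subseteq\mathbb F^k$ $(a\in\Omega)$ and uniformly random $b$,*
$$\Pr\Big[W_b\not\subseteq\sum_{a\in U(b)}W_a\Big]\le k\,2^tm^{u-t}.$$

**Proof :** Let $E$ be the set of $b$ for which containment fails. For $b\in E$, choose $c_b\in W_b$ and a linear functional $\theta_b$ that vanishes on $\sum_{a\in U(b)}W_a$, with $\theta_b(c_b)=1$. Consider the $E\times E$ matrix over $\mathbb F$ with entries
$$\theta_b(c_a)\cdot\psi(H(a,b)).$$
Off the diagonal, the first factor vanishes if $a\in U(b)$, and the second vanishes otherwise. On the diagonal the entry is $\psi(0)\ne0$. So the rank is $|E|$.

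On the other hand, this is the entrywise product of a matrix of rank at most $k$ and, by Lemma 4, a matrix of rank at most $2^tm^u$. The rank of an entrywise product is at most the product of the ranks. Hence $|E|\le k2^tm^u$. ■

We return to $t=qu$, and put $U(b)=\{a:q\nmid H(a,b)\}$. Since $q\ne p$, the following polynomial lets us apply Lemma 5 to these sets.

**Lemma 6** *The polynomial*
$$\psi(h)=\frac{q^u}{u!}\prod_{i=1}^u(iq-h)$$
*is integer-valued. It vanishes at $q,2q,\dots,t$, and $\psi(0)=q^{2u}$. Moreover, $|\psi(h)|\le4^t$ for $0\le h\le t$.*

**Proof :** Let $h$ be an integer and let $\pi\ne q$ be prime. For every $j$, at least $\lfloor u/\pi^j\rfloor$ of the numbers $iq-h$ are divisible by $\pi^j$. So their product is divisible by the power of $\pi$ in $u!$. The power of $q$ in $u!$ divides $q^u$. This proves integrality. The stated values are immediate, and for $0\le h\le t$ we have $|\psi(h)|\le q^ut^u/u!\le(eq^2)^u\le4^{qu}$. ■

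We now define the hard inputs. Choose a key $B$ uniformly at random. Put $I_0=I$, and for $j\in[r]$ put
$$I_j=\{(i,a)\in I_{j-1}:a_j=g_j^i\},\qquad N_j=\{(i,a)\in I_{j-1}:a_j\in U(g_j^i)\}.$$
These two sets are disjoint and depend only on $g_1,\dots,g_j$. Also $N_j\subseteq G_B$ and $I_r=Y_B$. Given $B$, choose independent uniform vectors $\eta_j\in\mathbb F^{N_j}$. For $\xi\in\{0,1\}$ let
$$z_\xi=\eta_1+\dots+\eta_r+\xi\,1_{Y_B}.$$

**Lemma 7** *An $r$-round linear algorithm with at most $k$ tests has advantage at most $rMk\,2^tm^{u-t}$ on $z_0$ and $z_1$.*

**Proof :** For $0\le j\le r$, let $z^{(j)}=\eta_{j+1}+\dots+\eta_r+\xi1_{Y_B}$. This vector lies in $\mathbb F^{I_j}$. Let $\alpha_j$ be the largest advantage, between $\xi=0$ and $\xi=1$, of an $(r-j)$-round algorithm that makes at most $k$ tests of $z^{(j)}$. Here we also maximize over fixed values of $g_1,\dots,g_j$, which the algorithm knows. Clearly $\alpha_r=0$, so it suffices to show that
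$$\alpha_{j-1}\le\alpha_j+Mk\,2^tm^{u-t}.$$

Fix $g_1,\dots,g_{j-1}$, and fix the coins of an algorithm that tests $z^{(j-1)}$. Its first round is a linear map $\phi$ into $\mathbb F^k$ that does not depend on $g_j$. For $i\in[M]$ and $b\in\Omega$, let $W_{i,b}$ be the span of the columns of $\phi$ at the coordinates $(i,a)\in I_{j-1}$ with $a_j=b$.

Each $g_j^i$ is uniform in $\Omega$. Apply Lemma 5 for each $i$. Except with probability $Mk2^tm^{u-t}$ over $g_j$, we obtain
$$\phi(\mathbb F^{I_j})\subseteq\phi(\mathbb F^{N_j}).$$
Fix such a $g_j$. There is then a linear map $\Lambda:\mathbb F^{I_j}\to\mathbb F^{N_j}$ with $\phi(\Lambda z)=\phi(z)$ for all $z\in\mathbb F^{I_j}$.

The vector $\eta_j$ is uniform in $\mathbb F^{N_j}$ and independent of $z^{(j)}$. Hence, for either value of $\xi$, the input $\eta_j+z^{(j)}$ has the same distribution as
$$\eta_j+z^{(j)}-\Lambda z^{(j)}.$$
On this vector the first round returns $\phi(\eta_j)$. A simulator can choose $\eta_j$ itself and supply this answer without making a test. Every later test equals a known constant plus one test of $z^{(j)}$. The simulator uses $r-j$ rounds, so the advantage for this $g_j$ is at most $\alpha_j$. ■

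We can now prove the main result.

**Theorem 8** *Fix a finite field $\mathbb F$, integers $D,r\ge1$, and $\epsilon>0$. For infinitely many $d$ there is a norm on $\mathbb F^d$, with values in $\{0,\dots,D+1\}$, such that:*

1. *For $\delta\le1/3$, sketches of length $(\log d)^{O(1)}\log(1/\delta)$ give $\|x-y\|$ exactly with probability at least $1-\delta$. In particular, sketches of length $(\log d)^{O(1)}\log(3n)$ identify an exact nearest neighbor among $n$ points.*
2. *Every $r$-round linear algorithm that approximates the norm within $D$ makes at least $d^{(1-\epsilon)/r}$ tests.*
3. *For a fixed database of at most $d$ points, every $r$-round linear algorithm that finds a $D$-approximate nearest neighbor makes at least $d^{(1-\epsilon)/r}$ tests of the query.*

**Proof :** Choose a prime $q>1/\epsilon$ different from $p$. We have $t\le\log d$, $M=O(t)$ and $m=O(t^2)$. Lemmas 1 and 3 give the first claim, with $\delta=1/(3n)$ for the nearest neighbor.

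The vector $z_0$ is supported in $G_B$, so $\|z_0\|\le1$. The vector $z_1$ is nonzero on all of $Y_B$, so $\|z_1\|=D+1$ by Lemma 2. An approximation within $D$ distinguishes them, and Lemma 7 gives
$$k\ge\frac{m^{t(1-1/q)}}{3rM2^t}.$$
Here $m^t=(d/M)^{1/r}$, and $M2^t=d^{o(1)}$ because $m\to\infty$. Thus $k\ge d^{(1-1/q)/r-o(1)}$, which proves the second claim for large $u$.

For the third, let the database consist of $0$ and the vectors $1_{Y_{B'}}$ for all keys $B'$. It has at most $1+m^{tr}\le d$ points. The vector $z_0-1_{Y_{B'}}$ is nonzero on $Y_{B'}\setminus G_B$, so by Lemma 2 it has norm $D+1$. Hence $0$ is the only valid answer to the query $z_0$. It is not a valid answer to $z_1$, since $\|z_1-1_{Y_B}\|\le1$. So the search distinguishes $z_0$ from $z_1$, and the same bound applies. ■

# 3 Shorter Sketches and Larger Approximation Factors

The labels in Lemma 3 are long because they represent polynomials of high constant degree. In this section we use degree one. This gives a smaller exponent in the lower bound, but shorter sketches and more symmetry.

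Fix $q\in\{2,3\}$ with $q\ne p$. Let $P$ be a power of $p$, let $t=2P-1$, and let $\Omega=\Sigma^t$ for an alphabet of size $m$. Put
$$\psi(h)=\binom{h-1}{P-1},\qquad U(b)=\{a:H(a,b)=P\}.$$
The polynomial $\psi$ is integer-valued, has degree $P-1\le t/2$, and satisfies $\psi(0)=\pm1$. By Lucas' theorem, $\psi(h)\equiv0\pmod p$ for all $h\in[t]$ other than $P$. So Lemma 5 gives, for any subspaces $W_a\subseteq\mathbb F^k$,
$$\Pr_b\Big[W_b\not\subseteq\sum_{a\in U(b)}W_a\Big]\le k\,2^tm^{-t/2}.\tag{2}$$

Let $v_a\in\mathbb F_q^{mt}$ list the indicators of the cylinders of order one at $a$. Both the constant 1 and $H(a,b)$ are linear functions of $v_a$. Hence there are linear functionals $\lambda_b$ with $\lambda_b(v_a)=H(a,b)-P$ in $\mathbb F_q$. In particular,
$$\lambda_b(v_b)\ne0,\qquad\lambda_b(v_a)=0\ \text{ for }a\in U(b).\tag{3}$$

**Theorem 9** *Fix a finite field $\mathbb F$ and $\epsilon>0$. For infinitely many $d$ there is a total function $f:\mathbb F^d\to\{0,1\}$ such that $f(x-y)$ has sketches of length $O(\log d)$, while every linear sketch for $f$ makes at least $d^{1/2-\epsilon}$ tests.*

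**Proof :** Take $m=2^{\lceil2/\epsilon\rceil}$. An input is a pair $(w,z)\in\mathbb F^{t\log m}\times\mathbb F^\Omega$, so $d=m^t+t\log m$. Fix a surjection $w\mapsto b(w)$ onto $\Omega$. Let $f(w,z)=1$ exactly when $\lambda_{b(w)}(v_a)=0$ for every $a$ in the support of $z$.

The sketch of a vector consists of its first part, unchanged, and the vectors $\sigma_1,\sigma_2$ of (1) for its second part. This is $O(mt)=O(\log d)$ bits. The decoder subtracts the first parts to find $b$, and accepts if $\lambda_b$ vanishes on both differences of the $\sigma_l$. It always accepts when $f=1$. It accepts with probability $q^{-2}\le1/4$ when $f=0$.

For the lower bound, choose $b$ uniformly, let $w$ be a fixed preimage of $b$, and choose $\eta$ uniformly in $\mathbb F^{U(b)}$. By (3), $f(w,\eta)=1$ and $f(w,\eta+1_{\{b\}})=0$. Fix a linear map with $k$ rows. If its column at $b$ is spanned by its columns at $U(b)$, then the images of the two inputs have the same distribution. So by (2) the advantage is at most $k2^tm^{-t/2}$. Therefore $k\ge\frac13m^{t(1-\epsilon)/2}$, which is at least $d^{1/2-\epsilon}$ for large $P$. ■

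For $\mathbb F=\mathbb F_2$, each of Theorems 8 and 9 refutes the conjecture of [10].

In the rest of this section the coordinates are the nonzero vectors of $\mathbb F_q^s$, each labeled by itself, so $d=q^s-1$. We ignore the zero vector when a subspace serves as a set of coordinates. Put $\gamma=1/(32p)$. The next lemma says that noise on a random subspace hides almost every coordinate outside it.

**Lemma 10** *Let $32\le\rho<s$, and let $V\subseteq\mathbb F_q^s$ be a uniformly random subspace of dimension $\rho$. Let $Y=\{y_1,\dots,y_M\}$, where each $y_i$, given $V$, is uniform outside $V$ (the $y_i$ may be dependent). Given $V$ and $Y$, let $\eta$ be uniform in $\mathbb F^V$. A linear sketch with $k$ tests has advantage at most $Mk2^{-\gamma\rho}$ on $\eta$ and $\eta+1_Y$.*

**Proof :** Fix the linear map. Let $c(v)\in\mathbb F^k$ be its column at $v$, with $c(0)=0$. If every $c(y_i)$ lies in the span of $c(V)$, the two images have the same distribution. So it suffices to show, for $y$ uniform outside $V$, that
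$$\Pr[c(y)\notin\operatorname{span}c(V)]\le k2^{-\gamma\rho}.$$

Take $m=16$, and let $P$ be the largest power of $p$ with $32P\le\rho$. Then $mt\le\rho$ and $t\ge P>\gamma\rho$. Pad the vectors $v_a$ and the functionals $\lambda_b$ with zeros, to dimension $\rho+1$. Let $\iota:\mathbb F_q^{\rho+1}\to\mathbb F_q^s$ be a uniformly random injective linear map.

By (3), for every $b$ the pair $(\iota(\ker\lambda_b),\iota(v_b))$ has the distribution of $(V,y)$. Moreover, $\iota(\ker\lambda_b)$ contains $\iota(v_a)$ for all $a\in U(b)$. Now fix $\iota$, choose $b$ uniformly, and apply (2) with $W_a=\operatorname{span}c(\iota(v_a))$. The probability in question is at most $k2^t16^{-t/2}=k2^{-t}$. ■

**Theorem 11** *Let $s=2\rho$, and let $\|z\|$ be the least number of $\rho$-dimensional subspaces that cover the support of $z$. Whether $\|x-y\|\le1$ is decided by sketches of length $O(\log^2d)$. There is a constant $c=c(p)>0$ such that, for large $d$, every linear sketch that approximates this norm within $d^c$ makes at least $d^c$ tests.*

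**Proof :** We have $\|z\|\le1$ exactly when $\dim S(z)\le\rho$, so Lemma 1 gives the sketch.

Let $D=\lfloor2^{\gamma\rho/3}\rfloor$ and $M=5\rho D$, and choose the points of Lemma 10 independently. Each lies in a given $\rho$-dimensional subspace with probability at most $2q^{-\rho}$, and there are at most $q^{2\rho^2}$ such subspaces. For large $\rho$ we have $2M\le q^{\rho/2}$. So the probability that some subspace contains $y_i$ for $5\rho$ indices $i$ is at most
$$q^{2\rho^2}\,(2Mq^{-\rho})^{5\rho}\le q^{-\rho^2/2}.$$
Otherwise $\|\eta+1_Y\|>D$, while $\|\eta\|\le1$ always. An approximation within $D$ therefore has advantage at least $1/4$. Lemma 10 gives $k\ge2^{\gamma\rho}/(4M)\ge D$ for large $\rho$, and $D=d^{\Omega(1)}$. ■

## 3.1 A Search Algorithm

Define the *span norm* by $\|z\|=\dim S(z)$. Over $\mathbb F_2$, a vector is a set of nonzero points of $\mathbb F_3^s$, and the distance between two sets is the dimension spanned by their symmetric difference. For this norm the table lookup scheme of [11] works, provided that the addresses are computed nonlinearly.

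**Theorem 12** *Fix $\epsilon\in(0,1]$ and an integer $D\ge1$, and consider the span norm.*

1. *Every database of $n$ points has a randomized data structure, of size and construction time $2^{O(s^2)}n^{O(1)}$, that finds a $(1+\epsilon)$-approximate nearest neighbor of each fixed query with probability at least $2/3$. The search time is $d\operatorname{poly}\log(dn)$.*
2. *For large $s$ there is a database of $n=2^{\Theta(s^2)}$ points on which finding a $D$-approximate nearest neighbor from a linear sketch of the query takes $d^{\Omega(1/D)}$ tests.*

**Proof :** Put $\kappa=\lceil\log(6n(s+1))\rceil$. We build one table for each $\rho\in\{0,\dots,s\}$. Let
$$j=\lfloor\epsilon\rho\rfloor+1,\qquad T=s+\lceil\kappa/j\rceil,\qquad \ell=\rho(s+T)+\kappa=O(s^2+\kappa/\epsilon).$$
Let $\sigma(x)$ be the $s\times T$ matrix with columns (1). Let $\mathcal K$ be the set of $s\times T$ matrices of rank at most $\rho$, so $|\mathcal K|\le q^{\rho(s+T)}$. Choose a uniformly random $\mathbb F_q$-linear map $\pi$ from such matrices to $\mathbb F_q^\ell$. For each database point $y$ and each $K\in\mathcal K$, write a pointer to $y$ at address $\pi(\sigma(y)+K)$, resolving conflicts arbitrarily.

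Given a query $x$, read address $\pi(\sigma(x))$ in tables $0,1,\dots,s$, and return the first point found. The size and time bounds follow from the values of $\ell$ and $T$.

If $\|x-y\|\le\rho$ for some database point $y$, then the entry read in table $\rho$ is nonempty. Now consider a point with $\|x-y\|>(1+\epsilon)\rho$, so that $\dim S(x-y)\ge\rho+j$. If $\sigma(x)-\sigma(y)\in\mathcal K$, its columns lie in one of at most $q^{js}$ subspaces of codimension $j$ in $S(x-y)$. This has probability at most $q^{js-jT}\le2^{-\kappa}$. Otherwise, $y$ is written at the query's address with probability at most $|\mathcal K|q^{-\ell}\le2^{-\kappa}$. Summing over all points and tables bounds the error by $1/3$.

For the second claim, let the database consist of $0$ and the vectors $1_{Y'}$ for all bases $Y'$ of $\mathbb F_q^s$. Put $\rho=\lfloor s/(D+2)\rfloor$. In Lemma 10, let $(y_1,\dots,y_s)$ be a uniformly random ordered basis that avoids $V$. By symmetry each $y_i$ is uniform outside $V$.

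The query $\eta$ is within $\rho$ of $0$. Its distance from every $1_{Y'}$ is at least $s-\rho>D\rho$, since at most $\rho$ elements of a basis lie in $V$. The query $\eta+1_Y$ is within $\rho$ of $1_Y$, and at distance $s$ from $0$. So a correct search distinguishes the two queries, and $k\ge2^{\gamma\rho}/(3s)$. ■

# 4 Extensions

We first treat integer vectors, and then show two ways in which the separation cannot be strengthened.

**Integer vectors:** A *linear sketch of $k$ bits* on $\mathbb Z^d$ is a random homomorphism $\phi$ into an abelian group that takes at most $2^k$ values on $\{0,1\}^d$, together with a decoder. This includes linear forms reduced modulo arbitrary integers, among them the prime $q$ used by our own sketch.

**Theorem 13** *Fix an integer $D\ge1$ and $\epsilon>0$. For infinitely many $d$ there is a norm on $\mathbb Z^d$, depending only on the support, that is computed exactly from sketches of length $(\log d)^{O(1)}$. Every linear sketch that approximates it within $D$ has at least $d^{1-\epsilon}$ bits, even if it need only be correct on vectors with entries in $[-d,d]$.*

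**Proof :** Use the norm of Section 2 with $r=1$ and a prime $q>1/\epsilon$. Lemmas 1 and 3 give the sketch.

Choose an independent uniform bit $w_g$ for each of the $m^t$ keys $g$. For $i\in[M]$ and a cylinder $C$ of order at most $u$, let $x_{i,C}\in\{0,1\}^d$ have entry $w_g$ at $(i,g^i)$ whenever $g^i\in C$, and zeros elsewhere. Record all the values $\phi(x_{i,C})$. Given $\phi$, this record has entropy at most $kM2^tm^u$.

Let $\psi$ be the polynomial of Lemma 6. For a key $h$, define
$$z_h(i,g^i)=w_g\,\psi(H(g^i,h^i)).$$
Its entries are at most $4^t\le d$ in absolute value. By Lemma 4, $z_h$ is an integer combination of the $x_{i,C}$, with coefficients that depend only on $h$. So the record determines $\phi(z_h)$.

If $w_h=0$, then $z_h$ is supported in the tile $G_h$, and its norm is at most 1. If $w_h=1$, then $z_h$ is nonzero on all of $Y_h$, and its norm is $D+1$. Thus the record predicts each bit $w_h$ with probability at least $2/3$. By Fano's inequality it carries at least $1/13$ of a bit of information about each of these independent bits. Hence $kM2^tm^u\ge m^t/13$, and $k\ge d^{1-1/q-o(1)}$. ■

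**The gap is at most exponential:** The following is folklore, and uses the sampling argument of Bruck and Smolensky [5]. It shows that the gap of Theorem 9 has the right order.

**Lemma 14** *Let $f$ be a partial Boolean function on $\mathbb F^d$. If $f(x-y)$ has sketches of length $\ell$, then $f$ has a linear sketch with $O(2^\ell)$ tests.*

**Proof :** Let $\varphi(z)$ be the probability of accepting $(y+z,y)$ for uniform $y$. For fixed coins this is $\sum_\tau\mathbb E_y[1_{A_\tau}(y+z)1_{B_\tau}(y)]$, where $A_\tau$ is the set of vectors with sketch $\tau$, and $B_\tau$ is the set of $y$ accepted against $\tau$. By Cauchy–Schwarz and Parseval, the Fourier coefficients of $\varphi$ have total absolute value at most $\sum_\tau(|A_\tau|/|\mathbb F|^d)^{1/2}\le2^{\ell/2}$.

One test evaluates a character at $z$. Sampling a character in proportion to the absolute value of its coefficient gives an unbiased estimate of $\varphi(z)$, bounded by $2^{\ell/2}$. By Chebyshev's inequality, $O(2^\ell)$ samples distinguish $\varphi(z)\ge2/3$ from $\varphi(z)\le1/3$. ■

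**Three parties:** Our sketch relies on the fact that an entry of $x-y$ is zero exactly when two entries are equal. With three summands, linear sketches are optimal up to a polynomial. Compared with [8], this reduces the number of parties to three, at the price of a polynomial loss in length.

The proof is a direct application of an almost-periodicity theorem of Schoen and Sisask [18]. Related tools were applied to deterministic protocols in [7]. The theorem is as follows. Let $\epsilon\in(0,1)$ and $A_1,A_2,L\subseteq\mathbb F_p^N$, where $A_1$ and $A_2$ have density at least $\alpha$. Put
$$\varphi(z)=\Pr_{x_1\in A_1,\,x_2\in A_2}[z-x_1-x_2\in L].$$
Then there is a subspace $V$ of codimension $O(\epsilon^{-2}\log^2(2/\alpha)\log^2(2/(\epsilon\alpha)))$ such that $|\varphi(z+v)-\varphi(z)|\le\epsilon$ for all $z$ and all $v\in V$.

**Theorem 15** *Let $f$ be a partial Boolean function on $\mathbb F^d$, and let three parties with shared randomness hold $x_1,x_2,x_3$. Suppose that the first two exchange $\ell\ge1$ bits, after which the third, seeing the transcript, computes $f(x_1+x_2+x_3)$. Then $f$ has a linear sketch with $O(\ell^4)$ tests.*

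**Proof :** Choose the coins, and run the first two parties on uniform independent inputs. Given the transcript, these inputs are uniform in a product $A_1\times A_2$. Except with probability $1/20$, both sets have density at least $\alpha=2^{-\ell}/20$. Let $L$ be the set of inputs on which the third party accepts. None of this depends on $z$, and on $x_3=z-x_1-x_2$ the conditional acceptance probability is $\varphi(z)$.

View $\mathbb F^d$ as a space over $\mathbb F_p$, and apply the quoted theorem with $\epsilon=1/20$. Every $\mathbb F_p$-linear functional is the trace of a test, so $O(\ell^4)$ tests determine the coset $z+V$. Accept with probability $\varphi(z')$, where $z'$ is a fixed representative of this coset. If the density condition fails, answer arbitrarily. The error is at most $1/3+1/10$, and a majority over a constant number of independent copies reduces it to $1/3$. ■

**Open problems:** Some bound on the number of rounds is necessary in Theorem 8. A random test supported on a set of coordinates detects, with probability at least $1/2$, that $z$ is nonzero there. So binary search finds a coordinate of the support whose label lies outside the span found so far, and $s+1$ such searches reveal $S(z)$. We do not know whether fully adaptive tests can simulate every sketch with polynomial loss. We also do not know whether a separation like ours exists for a homogeneous norm on $\mathbb R^d$.

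# References

[1] N. Alon. The Shannon capacity of a union. *Combinatorica*, 18:301–310, 1998.

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 47(3):890–916, 2018.

[3] Z. Bar-Yossef, Y. Birk, T.S. Jayram, and T. Kol. Index coding with side information. *IEEE Trans. Inform. Theory*, 57(3):1479–1494, 2011.

[4] D.A.M. Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity*, 4:367–382, 1994.

[5] J. Bruck and R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM J. Comput.*, 21(1):33–42, 1992.

[6] P. Frankl and R.M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1:357–368, 1981.

[7] H. Hatami, K. Hosseini, and S. Lovett. Structure of protocols for XOR functions. *SIAM J. Comput.*, 47(1):208–217, 2018.

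[8] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *Proc. of 34th CCC*, 2019.

[9] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *Proc. of 52nd STOC*, 2020.

[10] S. Kannan, E. Mossel, S. Sanyal, and G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. In *Proc. of 33rd CCC*, 2018.

[11] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30(2):457–474, 2000.

[12] Y. Li, H.L. Nguyen, and D.P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. of 46th STOC*, 2014.

[13] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Trans. Inform. Theory*, 55(8):3544–3551, 2009.

[14] P.B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57(1):37–49, 1998.

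[15] A. Montanaro and T. Osborne. On the communication complexity of XOR functions. arXiv:0909.3392, 2009.

[16] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16:417–431, 1996.

[17] V.V. Podolskii and D. Sluch. One-way communication complexity of partial XOR functions. In *Proc. of 51st ICALP*, 2024.

[18] T. Schoen and O. Sisask. Roth's theorem for four variables and additive structures in sums of sparse sets. *Forum of Mathematics, Sigma*, 4:e5, 2016.
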